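# Instance-Optimal Sum Estimation under Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sum estimation in the local model when each of $n$ users has their own privacy parameter. The protocol of Sun, Dong, Qiu, Yi and Cormode (NeurIPS 2025) competes with a one-parameter family of truncation rules. We give a one-round protocol that competes with every truncation rule whose threshold is monotone in the privacy parameter. This reduces their logarithmic overhead, and on some instances it improves their bound by a factor of $n^{1/4}$.

For privacy parameters at most 1, we prove two matching lower bounds. First, on the down-neighborhood of every instance, monotone truncation is optimal up to a constant among all interactive protocols. Second, the optimality ratio of our protocol is the best possible in the worst case over privacy specifications. For a domain of polynomial radius, this ratio is $\Theta((\log n\log\log n)^{1/4})$ in fixed dimension, and it is constant exactly when the dimension is $\Omega(\log n)$. We also show that the diameter-dependent bound of Sun et al. cannot hold as stated, and we prove a replacement.

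## 1 Introduction

Each user $u$ in a set $\mathcal U$ of $n$ users holds a vector $\mathbf I(u)\in\mathbb R^d$ of norm at most $B$, and has a public privacy parameter $\Phi(u)>0$. An untrusted analyzer wants to estimate $\mathrm{Sum}(\mathbf I)=\sum_u\mathbf I(u)$. The messages of user $u$ must satisfy $\Phi(u)$-zero-concentrated differential privacy (zCDP). Data and privacy parameters may be correlated in any way, and $B$ may far exceed the actual norms. We therefore want an error that adapts to the instance.

Suppose user $u$ truncates their vector to norm $\tau(u)$ and adds the Gaussian noise that this threshold requires. The error is then governed by

$$
\mathrm{bias}(\tau)=\sum_u\big(\|\mathbf I(u)\|_2-\tau(u)\big)^+\frac{|\mathbf I(u)|}{\|\mathbf I(u)\|_2}
\qquad\text{and}\qquad
\|\tau\|_\Phi=\Big(\sum_u\frac{\tau(u)^2}{\Phi(u)}\Big)^{1/2}.
$$

Here $|\cdot|$ acts on each coordinate, and zero vectors contribute zero. For non-negative integer data, Sun et al. [1, Theorem 4.1] give a one-round protocol whose $\ell_2$ error is, with probability $1-\beta$, at most

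$$
\min_{s\ge0}\Big(\big\|\mathrm{bias}(s\sqrt{2\Phi})\big\|_2+4s\sqrt{2ndt_0\ln(2t_0d/\beta)}\Big).\tag{1}
$$

In this bound $t_0=\log(B\sqrt{\rho_{\max}/\rho_{\min}})$, where $\rho_{\max}$ and $\rho_{\min}$ are the extreme values of $\Phi$. To our knowledge, (1) is the best existing guarantee for the problem, and no instance-wise lower bound is known. However, thresholds proportional to $\sqrt{\Phi(u)}$ can lose a polynomial factor.

**Example 1.1.** Let $d=1$.

(a) Suppose $\sqrt n$ users have $\Phi=1$ and hold $R$, while the others have $\Phi=1/2$ and hold $0$. Then (1) is $\Omega(R\sqrt n)$, the order of the sum itself. Giving the two groups thresholds $R$ and $0$ yields no bias and $\|\tau\|_\Phi=Rn^{1/4}$.

(b) Suppose every user holds $1$, with $\Phi=n^{-1/3}$ for $n^{2/3}$ users and $\Phi=1$ for the rest. Then (1) is $\Omega(n^{2/3})$, whereas $\tau\equiv1$ yields no bias and $\|\tau\|_\Phi\le\sqrt{2n}$. □

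Call $\tau:\mathcal U\to\mathbb R_{\ge0}$ *monotone* if $\Phi(u)\ge\Phi(v)$ implies $\tau(u)\ge\tau(v)$. Let $\mathcal T$ be the set of monotone threshold functions. In Section 4 we give a one-round protocol with $\ell_2$ error

$$
O\Big(\min_{\tau\in\mathcal T}\Big(\|\mathrm{bias}(\tau)\|_2+\sqrt{D+\sqrt{mD}}\;\|\tau\|_\Phi\Big)\Big).\tag{2}
$$

When $\Phi\le1$, we have $m=O(\min\{\log n,\log B\})$ and $D=d+O(\log\log(nB))+\ln(1/\beta)$. The minimum covers all the thresholds in (1) and in Example 1.1.

In Section 6 we show that both the family $\mathcal T$ and the factor $\sqrt{D+\sqrt{mD}}$ are the right ones for $\Phi\le1$. Our benchmark is an interactive protocol designed with knowledge of $\mathbf I$. It need only be accurate on instances whose records are no larger and no more protected than those of $\mathbf I$. We determine its error up to a constant for every $\mathbf I$ and $\Phi$. We then determine the least factor that a single protocol must lose against it. For $B=n^{\Theta(1)}$ and a small constant $\beta$, this factor, in the worst case over $\Phi$, is

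$$
\Theta\bigg(1+\Big(\frac{(d+\log\log n)\log n}{d^2}\Big)^{1/4}\bigg),\tag{3}
$$

and (2) attains it. In particular, additional rounds do not improve the ratio.

For data far from the origin, one wants the error to scale with the diameter $\omega=\max_{u,v}\|\mathbf I(u)-\mathbf I(v)\|_2$. Theorem 5.3 of [1] states the bound

$$
\tilde O\Big(\min_{s\ge0}\big(\omega\sqrt{N_s}+s\sqrt{nd}\big)\Big),\qquad N_s=\big|\{u:s\sqrt{\Phi(u)/2}<\omega\}\big|.\tag{4}
$$

No private protocol achieves this bound in general.

**Example 1.2.** Let $d=1$, let the data lie in $\{0,1\}$, and let $\Phi$ take the values $n^{-1/2}$ and $2n^{-1/2}$. For fixed $B,\beta$ and large $n$, the sample size condition of [1] holds. Taking $s=0$ in (4) gives $\tilde O(\sqrt n)$. But for a small constant $\beta$, every protocol has error $\Omega(n^{3/4})$ on some such instance (Section 6). □

The gap is in [1, Lemma A.3], which bounds a sum of $N_s$ truncation residuals by $\sqrt{N_s}$ times the radius. Parallel residuals require the factor $N_s$. In Section 5 we give a two-round protocol whose bound implies (4) with this repair, and is optimal up to the same ratio as (2).

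## 2 Related Work

Personalized privacy was introduced in the central model by Jorgensen et al. [2] and Alaggan et al. [3]. In that model, Sun et al. [4] study personalized truncation, Dong and Ge [5] study Gaussian means, and Cyffers and Ziani [6] bound the gain from personalization. In the local model, Fallah et al. [7] and Aliakbarpour et al. [8] obtain minimax rates for bounded i.i.d. data. There, down-weighting a conservative user causes no bias, unlike in our problem. Chaudhuri and Courtade [9] allow data to be correlated with privacy demands and study the worst-case error over a bounded domain.

Our notion of optimality adapts the neighborhood-based notions of Huang et al. [10] and Dong et al. [11]. Dong and Yi [12] showed that a doubly logarithmic ratio is optimal under uniform, central, pure DP. The fourth root in (3) comes from having many privacy levels. Our randomizer uses the dyadic domain partition that Dong et al. [13] developed for the shuffle model.

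Our analyzer estimates a sum of Gaussian means. For sparse means with equal variances, this problem was studied by Collier et al. [14] and, for vectors, by Collier and Dalalyan [15]. Thresholding estimators and sparse mixture priors are standard in that literature. We also use the selection rule of Goldenshluger and Lepski [16], the second-moment method of Ingster and Suslina [17], and the standard reduction from vectors to one-dimensional projections. The optimality conditions in Appendix A.4 are a discrete relative of Halperin's level function [18]. Section 5 combines random Fourier features [19], mean shift [20], and shrinking balls as in CoinPress [21].

## 3 Preliminaries

We write $\log$ for the base-2 logarithm, and $C,c$ for positive universal constants. Data lie in

$$
\mathcal X_B=\{0\}\cup\{x\in\mathbb R^d:1\le\|x\|_2\le B\},
$$

which contains the integer domain of [1]. A randomizer $\mathcal M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho$ for all inputs $x,x'$ and all $\alpha>1$.

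**Definition 3.1 (Personalized local zCDP).** A protocol has finitely many steps and may use public randomness. At each step the analyzer uses the history to choose a user, a value $\rho$, and a $\rho$-zCDP randomizer, which that user applies to their data. The protocol is *$\Phi$-PLCDP* if, on every execution, the values $\rho$ charged to each user $u$ sum to at most $\Phi(u)$.

This includes the one-round protocols of [1] and their compositions over any number of rounds.

**Lemma 3.1 (Gaussian mechanism [22]).** *If $\|f(x)-f(x')\|_2\le\Delta$ for all $x,x'$, then adding independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $f(x)$ is $\Delta^2/(2\sigma^2)$-zCDP.*

For $r:\mathcal U\to\mathbb R_{\ge0}$ and $x>0$, define

$$
\mathcal E_x(r)=\min_{\tau\in\mathcal T}\Big(\sum_u(r(u)-\tau(u))^++\sqrt x\,\|\tau\|_\Phi\Big).
$$

We write $\mathcal E_x(\mathbf I)$ when $r(u)=\|\mathbf I(u)\|_2$. This quantity is non-decreasing and positively homogeneous in $r$. For $x\ge y$ it satisfies $\mathcal E_x\le\sqrt{x/y}\,\mathcal E_y$.

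We group users by cumulative noise variance. Let

$$
V(u)=\sum_{w:\Phi(w)\ge\Phi(u)}\frac1{\Phi(w)},\qquad
\mathcal U_i=\{u:4^{i-1}<V(u)\le\min(4^i,n^2)\}\quad(i\in\mathbb Z).
$$

We call $\mathcal U_i$ a *tier*. Users with $V(u)>n^2$ belong to no tier. Let $h\ge1$ be an integer upper bound on the number of non-empty tiers. Since $1/\rho_{\max}\le V(u)\le n/\rho_{\min}$, we may take $h$ no larger than any of

$$
|\Phi(\mathcal U)|,\qquad 2+\log n+\tfrac12(\log\rho_{\max})^+,\qquad 2+\tfrac12\log(n\rho_{\max}/\rho_{\min}).
$$

Finally, set

$$
t=\lceil\log B\rceil+1,\qquad m=\min(h,t),\qquad A(x)=x+\sqrt{mx},
$$

$$
D_0=d+\ln(1/\beta),\qquad D=d+\ln(ht/\beta),\qquad D_\infty=1+\ln(dht/\beta).
$$

## 4 Radius-Dependent Protocol

**Theorem 4.1.** *For every $\Phi$, Algorithm 1 is a one-round $\Phi$-PLCDP protocol. For every $\beta\in(0,1)$ and every instance, the following hold.*

*(a) With block size $k=\min\{d,\lceil m+\ln(dht/\beta)\rceil\}$, with probability at least $1-\beta$, the $\ell_2$ error of Algorithm 2 is at most*

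$$
C\min_{\tau\in\mathcal T}\Big(\|\mathrm{bias}(\tau)\|_2+\sqrt{A(D)}\,\|\tau\|_\Phi\Big)\le C\,\mathcal E_{A(D)}(\mathbf I).
$$

*(b) With block size $k=1$, with probability at least $1-\beta$, its $\ell_\infty$ error is at most*

$$
C\min_{\tau\in\mathcal T}\Big(\|\mathrm{bias}(\tau)\|_\infty+\sqrt{A(D_\infty)}\,\|\tau\|_\Phi\Big).
$$

*The running time is polynomial in $n$, $d$, $\log B$, $1/\beta$ and $1+\rho_{\max}$.*

To compare with (1), take $\tau=s\sqrt{2\Phi}$, for which $\|\tau\|_\Phi=s\sqrt{2n}$. As soon as $B\ge\max(2,\log n)$, we have $m+\ln(ht)=O(t_0)$, and so $A(D)=O(d+t_0+\ln(1/\beta))$. Thus, even for these thresholds, the product $d\cdot t_0\cdot\ln(2t_0d/\beta)$ in (1) becomes a sum. Likewise, $A(D_\infty)=O(t_0+\ln(d/\beta))$ replaces the product $t_0\ln(2t_0d/\beta)$ in the $\ell_\infty$ bound of [1].

We describe the protocol here and prove the theorem in Appendix A.1.

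Each user reports one noisy vector for each dyadic shell of norms. Only one shell contains the user's data, so the budget need not be split. The analyzer adds the reports within each tier and shell, obtaining at most $ht$ noisy *cells*. Every monotone $\tau$ can be imitated by keeping some cells and discarding the others, so it suffices to compete with the best subset of cells.

For this, we soft-threshold each cell at a level proportional to its noise *variance*. Thresholding a set of cells then costs a multiple of their total variance. After tuning one parameter $\gamma$, the cost becomes a multiple of the standard deviation of their sum. We write $\eta(y,\lambda)=\mathrm{sign}(y)(|y|-\lambda)^+$, with the conventions $\eta(y,\infty)=0$ and $1/\infty=0$.

**Algorithm 1: Randomizer of user $u$.** For $j=0,\dots,t-1$, send

$$
\widetilde{\mathbf I}_j(u)=\mathbf I(u)\,\mathbb 1\big(2^{j-1}<\|\mathbf I(u)\|_2\le2^j\big)+\mathcal N\Big(0,\frac{2\cdot4^j}{\Phi(u)}\,\mathrm{Id}_d\Big).
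$$

**Algorithm 2: Analyzer with block size $k$.**

1. For each non-empty tier $i$ and each shell $j$, form the cell $a=(i,j)$ with $Y_a=\sum_{u\in\mathcal U_i}\widetilde{\mathbf I}_j(u)$ and $\sigma_a^2=2\cdot4^{i+j}$.
2. Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. For each block, take a $1/2$-net of its unit sphere with $e^{O(k)}$ points. Let $N$ be the total number of net vectors.
3. Set $L=\ln(2N(ht)^2/\beta)$, $\bar A=A(L)$, and
$$\Gamma=\big\{\sqrt{\bar A}/(\ell\sigma_a):a\text{ a cell},\ \ell=1,\dots,ht\big\}\cup\{\infty\}.$$
4. For each net vector $v$ and each $\gamma\in\Gamma$, compute
$$T_\gamma=\sum_a\eta\big(\langle v,Y_a\rangle,\gamma\sigma_a^2\big),\qquad
R_\gamma=\max_{\gamma'\in\Gamma,\ \gamma'\le\gamma}\Big(|T_\gamma-T_{\gamma'}|-\frac{6\bar A}{\gamma'}\Big)^++\frac{6\bar A}\gamma.$$
Set $T(v)=T_{\hat\gamma}$, where $\hat\gamma$ minimizes $R_\gamma$.
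5. On each block, output a vector $x$ minimizing $\max_v|\langle v,x\rangle-T(v)|$ over that block's net. This is a linear program.

**Histograms.** For one-hot data we may take $B=1$, so $t=m=1$. Part (b) then estimates all $d$ frequencies with error $O(\mathcal E_{D_\infty}(\mathbf 1))$, where $\mathbf 1$ is the constant function on $\mathcal U$.

## 5 Diameter-Dependent Protocol

In this section the data are integer vectors. As in [1], the first round finds a center, and the second runs the radius-dependent protocol on the shifted data. We find the center in a different way.

Let $\Phi_{\rm tot}=\sum_u\Phi(u)$, $K=t+1$, $R_j=2^{-j}B$, $n_u=\lceil\Phi(u)\rceil$, and $s_u^2=4Kn_u/\Phi(u)$.

1. For each $j=0,\dots,K-1$, user $u$ sends $n_u$ independent messages $(\xi,y_1,y_2)$, where
$$\xi\sim\mathcal N(0,\mathrm{Id}_d),\qquad (y_1,y_2)=(\cos\psi,\sin\psi)+\mathcal N(0,s_u^2\,\mathrm{Id}_2),\qquad\psi=\frac{\langle\xi,\mathbf I(u)\rangle}{2R_j}.$$
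2. The analyzer starts at $z_0=0$ and processes $j=0,\dots,K-1$ in order. It maps each message of scale $j$ to $\xi\,(y_2\cos\psi'-y_1\sin\psi')$, where $\psi'=\langle\xi,z_j\rangle/(2R_j)$. It adds these vectors with weights $\Phi(u)/(n_u\Phi_{\rm tot})$ to obtain $\widehat F_j$. Then $z_{j+1}$ is the projection of $z_j+2R_j\widehat F_j$ onto the ball of radius $R_j$ around $z_j$.
3. The analyzer announces an integer point $\hat z$ nearest to $z_K$.
4. The parties run the protocol of Theorem 4.1(a) on the vectors $\mathbf I(u)-\hat z$, with parameters $\Phi/2$, $5B$ and $\beta/2$. The analyzer adds $n\hat z$ to the result.

For a point $z$, let $\varrho(z)$ be the least radius such that the users within that distance of $z$ carry at least $9/10$ of $\Phi_{\rm tot}$. The following is proved in Appendix A.2.

**Theorem 5.1.** *This two-round protocol is $\Phi$-PLCDP. If $\Phi_{\rm tot}\ge Ct\,(d+\ln(t/\beta))$, then with probability at least $1-\beta$ its $\ell_2$ error is*

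$$
O\Big(\min_{z\in\mathbb Z^d,\ \|z\|_2\le B}\mathcal E_{A(D)}\big(\|\mathbf I(\cdot)-z\|_2+\varrho(z)\big)\Big).
$$

*In particular, the error is $O(\omega\,\mathcal E_{A(D)}(\mathbf 1))$.*

The thresholds $\tau=s\sqrt{\Phi/2}$ give $\omega\,\mathcal E_{A(D)}(\mathbf 1)\le\omega N_s+s\sqrt{nA(D)}$, which is the repaired form of (4). The first bound in the theorem can be much smaller when a few outliers determine the diameter.

Some condition on $\Phi_{\rm tot}$ is unavoidable. For $\beta\le1/2$, any error bound that vanishes at $\omega=0$ requires $2\Phi_{\rm tot}\ge d\ln(B/\sqrt d)-O(1)$, as shown in Appendix A.3. Our condition therefore has the optimal order when $B\ge d\ge\ln(t/\beta)$.

## 6 Optimality

Write $\mathbf J\preceq\mathbf I$ if there is an injection $\pi$ from $\mathrm{supp}\,\mathbf J=\{u:\mathbf J(u)\ne0\}$ to $\mathcal U$ such that

$$
\|\mathbf J(u)\|_2\le\|\mathbf I(\pi(u))\|_2\qquad\text{and}\qquad\Phi(u)\ge\Phi(\pi(u)).
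$$

That is, $\mathbf J$ arises from $\mathbf I$ by deleting, shrinking or rotating records, and by handing records to users who are at least as liberal. These instances form the *down-neighborhood* of $\mathbf I$.

Let $\mathrm{Opt}(\mathbf I)$ be the infimum of all $E$ such that some $\Phi$-PLCDP protocol has $\ell_2$ error at most $E$, with probability at least $1-\beta$, on each $\mathbf J\preceq\mathbf I$. This protocol may be interactive and may depend on $\mathbf I$. A single protocol has *optimality ratio* $\kappa$ if, on every $\mathbf I$, its error is at most $\kappa\,\mathrm{Opt}(\mathbf I)$ with probability at least $1-\beta$.

Throughout this section we assume $\beta\le1/2$ and $D_0\ge100$. These hold in every dimension once $\beta$ is below a universal constant.

**Theorem 6.1.** *For every $\Phi\le1$ and every instance $\mathbf I$,*

$$
c\,\mathcal E_{D_0}(\mathbf I)\le\mathrm{Opt}(\mathbf I)\le C\,\mathcal E_{D_0}(\mathbf I).
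$$

*Each instance used in the lower bound has all its non-zero records of the form $\|\mathbf I(v)\|_2\,\theta$, for one non-negative unit vector $\theta$.*

Consequently, the protocol of Section 4 has optimality ratio $O(\sqrt{A(D)/D_0})$ for every $\Phi\le1$.

Now apply Theorem 6.1 to an instance whose norms all equal $\omega$. The hard instances take values in $\{0,\omega\theta\}$, so every protocol has error $\Omega(\omega\,\mathcal E_{D_0}(\mathbf 1))$ on some instance in $\mathcal X_B$ of diameter at most $\omega$. This matches the bound of Theorem 5.1 up to the same ratio. It also justifies Example 1.2. There, either $\sum_u\tau(u)\le n/2$ and the bias term is at least $n/2$, or $\|\tau\|_\Phi=\Omega(n^{3/4})$ by Cauchy–Schwarz.

The ratio itself cannot be improved.

**Theorem 6.2.** *Let $h,d,B\ge1$ and $n\ge4^{h+1}\lceil D\rceil$. There is a specification $\Phi$ with $h$ distinct values, all in $[1/2,1]$, for which every $\Phi$-PLCDP protocol has optimality ratio at least $c\sqrt{A(D)/D_0}$.*

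These two theorems are proved in Appendices A.4 and A.5.

**Corollary 6.3.** *Let $B=n^{\Theta(1)}$ and let $\beta$ be a sufficiently small constant. In the worst case over specifications $\Phi\le1$ on $n$ users, the best optimality ratio is (3), and it is attained in one round.*

*Proof.* When $h$ and $t$ are both $\Theta(\log n)$, the quantity $\sqrt{A(D)/D_0}$ has order (3). For the upper bound, use $h\le2+\log n$. For the lower bound with $d\le\sqrt n$, use Theorem 6.2 with $h=\lfloor(\log n)/8\rfloor$. For larger $d$, (3) is constant, and every ratio is at least $1$ because $\preceq$ is transitive. □

## 7 Limitations and Future Directions

Our upper bounds hold for all $\Phi$, but Theorems 6.1 and 6.2 assume $\Phi\le1$. We have not determined $\mathrm{Opt}(\mathbf I)$ for large budgets. These two theorems are stated over $\mathcal X_B$. They also hold over the integers when $d=1$, but in higher dimensions they use real directions, and short integer vectors may be easier to sum.

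The benchmark depends only on the norms of the records, so it does not capture structure such as low rank. As in [1], the specification $\Phi$ is public.

We have not optimized constants or run experiments. The analyzer for the sharp $\ell_2$ bound runs in polynomial time, but the polynomial has high degree. A near-linear-time analyzer with the same guarantee would be useful.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

**Privacy.** Divide the $j$th report by $2^j$ and concatenate the reports. The noiseless vector has at most one non-zero block, of norm at most $1$, so its sensitivity is at most $2$. The noise variance is $2/\Phi(u)$, and Lemma 3.1 applies.

For utility we need two lemmas. For a set $S$ of cells, write $\sigma_S^2=\sum_{a\in S}\sigma_a^2$.

**Lemma A.1.** *Fix a net vector $v$ and let $\mu_a=\mathbb E\langle v,Y_a\rangle$. With probability at least $1-\beta/N$, every set $S$ of cells satisfies*

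$$
\Big|T(v)-\sum_a\mu_a\Big|\le5\sum_{a\notin S}|\mu_a|+40\sqrt{\bar A}\,\sigma_S.
$$

*Proof.* Write $\langle v,Y_a\rangle=\mu_a+\zeta_a$. Applying the definition of $V$ to the most conservative user of a tier gives $\sum_{u\in\mathcal U_i}1/\Phi(u)\le4^i$. So the $\zeta_a$ are independent centered Gaussians with variances at most $\sigma_a^2$. The numbers $\sigma_a$ lie in a geometric progression of ratio $2$, and each value is shared by at most $m$ cells.

*Pure noise.* Fix a finite $\gamma$. Put $y_a=\gamma\sigma_a$ and $X_a=\gamma\,\eta(\zeta_a,\gamma\sigma_a^2)$. Then $X_a$ is symmetric, and $|X_a|\le y_a(|Z_a|-y_a)^+$ for a standard normal $Z_a$. Let $\varphi$ be the standard normal density. For $0<\nu\le1$,

$$
\mathbb Ee^{\nu X_a}\le1+2\int_0^\infty(\cosh(\nu y_az)-1)\,\varphi(y_a+z)\,dz\le1+\frac{\nu^2}2y_a^2e^{-y_a^2/2}.
$$

The last step uses $\cosh w-1\le w^2e^w/2$ for $w\ge0$, and $\varphi(y+z)=\varphi(z)e^{-yz-y^2/2}$.

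The function $y^2e^{-y^2/2}$ is unimodal in $\log y$. Its sum over a progression of ratio $2$ is therefore at most its maximum plus its integral in $\log y$, which is $2/e+1/\ln2<4$. Hence $\mathbb E\exp(\nu\sum_aX_a)\le e^{2m\nu^2}$. Take $\nu=\min(1,\sqrt{L/m})$. By the Chernoff bound, with probability at least $1-2e^{-L}$,

$$
\Big|\sum_aX_a\Big|\le2m\nu+L/\nu\le3\bar A.
$$

There are at most $(ht)^2$ finite values in $\Gamma$. So this holds for all of them with probability at least $1-\beta/N$, and we condition on that event.

*Fixed $\gamma$.* The map $y\mapsto y-\eta(y,\lambda)$ is $1$-Lipschitz and bounded by $\lambda$. Therefore

$$
|\eta(\mu+\zeta,\lambda)-\eta(\zeta,\lambda)-\mu|\le\min(|\mu|,2\lambda).
$$

It follows that, for every $\gamma\in\Gamma$, including $\infty$,

$$
\Big|T_\gamma-\sum_a\mu_a\Big|\le\epsilon(\gamma):=b(\gamma)+\frac{3\bar A}\gamma,\qquad b(\gamma)=\sum_a\min(|\mu_a|,2\gamma\sigma_a^2).
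$$

*Selection.* Since $b$ is non-decreasing, $\gamma'\le\gamma$ implies $|T_\gamma-T_{\gamma'}|\le2b(\gamma)+6\bar A/\gamma'$. Thus $R_\gamma\le2\epsilon(\gamma)$. The definition of $R$ also gives $|T_\gamma-T_{\gamma'}|\le R_\gamma+R_{\gamma'}$ for every pair. So for every $\gamma\in\Gamma$,

$$
\Big|T_{\hat\gamma}-\sum_a\mu_a\Big|\le R_{\hat\gamma}+R_\gamma+\epsilon(\gamma)\le5\epsilon(\gamma).
$$

If $S$ is empty, take $\gamma=\infty$. Otherwise let $\sigma_*=\max_{a\in S}\sigma_a$ and $\ell=\lceil\sigma_S/\sigma_*\rceil\le ht$, so that $\sigma_S\le\ell\sigma_*\le2\sigma_S$. For $\gamma=\sqrt{\bar A}/(\ell\sigma_*)\in\Gamma$ we obtain

$$
\epsilon(\gamma)\le\sum_{a\notin S}|\mu_a|+2\gamma\sigma_S^2+\frac{3\bar A}\gamma\le\sum_{a\notin S}|\mu_a|+8\sqrt{\bar A}\,\sigma_S.\qquad\square
$$

**Lemma A.2.** *For $\tau\in\mathcal T$, let $\tau_i=\max_{u\in\mathcal U_i}\tau(u)$, and let $S$ be the set of cells $(i,j)$ with $2^j\le4\tau_i$. Then $\sigma_S\le22\|\tau\|_\Phi$.*

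*Proof.* Summing a geometric series in $j$ gives $\sigma_S^2\le\frac{128}3\sum_i4^i\tau_i^2$, where $i$ ranges over non-empty tiers. Choose $u_i\in\mathcal U_i$ attaining $\tau_i$, and let

$$
W_i=\{w:\Phi(w)\ge\Phi(u_i),\ V(w)>4^{i-2}\}\subseteq\mathcal U_{i-1}\cup\mathcal U_i.
$$

The sum of $1/\Phi(w)$ over all users with $V(w)\le4^{i-2}$ is at most $4^{i-2}$. Hence

$$
\sum_{w\in W_i}\frac1{\Phi(w)}\ge V(u_i)-4^{i-2}\ge\frac3{16}4^i.
$$

By monotonicity, $\tau\ge\tau_i$ on $W_i$. Each user lies in at most two of the sets $W_i$, so $\sum_i4^i\tau_i^2\le\frac{32}3\|\tau\|_\Phi^2$. Thus $\sigma_S\le\frac{64}3\|\tau\|_\Phi$. □

**Utility.** With probability at least $1-\beta$, Lemma A.1 holds for all net vectors. Fix $\tau\in\mathcal T$ and take $S$ from Lemma A.2. Let $e(u)$ be the part of $\mathbf I(u)$ removed by truncation at $\tau(u)$, so that $\mathrm{bias}(\tau)=\sum_u|e(u)|$. Two kinds of records lie outside $S$.

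- If $\mathbf I(u)$ belongs to a cell $(i,j)\notin S$, then $\|\mathbf I(u)\|_2>2^{j-1}>2\tau(u)$. Hence $|\langle v,\mathbf I(u)\rangle|\le2|\langle v,e(u)\rangle|$.
- If $u$ belongs to no tier, then monotonicity gives $\tau(u)^2V(u)\le\|\tau\|_\Phi^2$, and $V(u)>n^2$. Hence $|\langle v,\mathbf I(u)\rangle|\le|\langle v,e(u)\rangle|+\|\tau\|_\Phi/n$.

If $v$ is a unit vector supported on a block $G$, then $\sum_u|\langle v,e(u)\rangle|\le\|\mathrm{bias}(\tau)_G\|_2$, where the subscript denotes restriction to $G$. So every net vector of this block satisfies

$$
|T(v)-\langle v,\mathrm{Sum}(\mathbf I)\rangle|\le\delta_G:=10\|\mathrm{bias}(\tau)_G\|_2+(880\sqrt{\bar A}+1)\|\tau\|_\Phi.
$$

The minimizer $x$ in Step 5 then satisfies $|\langle v,x-\mathrm{Sum}(\mathbf I)_G\rangle|\le2\delta_G$ on the net. Therefore $\|x-\mathrm{Sum}(\mathbf I)_G\|_2\le4\delta_G$.

If $k=1$, then $L=O(D_\infty)$, which proves (b). For (a), summing squares over the blocks gives error

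$$
O\Big(\|\mathrm{bias}(\tau)\|_2+\sqrt{\lceil d/k\rceil\bar A}\,\|\tau\|_\Phi\Big).
$$

If $k=d$, then $L=O(D)$. If $k<d$, then $k\ge m+\ln(dht/\beta)$, so $\bar A=O(k)$ and $\lceil d/k\rceil\bar A=O(d)$. Both cases give the first bound in (a). The second follows from the triangle inequality.

**Running time.** In dimension $k$, normalizing the non-zero integer vectors of norm at most $3\sqrt k$ gives an explicit $1/2$-net of size $e^{O(k)}$. This size is polynomial in the stated parameters, because $2^m\le4n\sqrt{1+\rho_{\max}}$. □

### A.2 Proof of Theorem 5.1

**Privacy.** Given $\xi$, which is independent of the data, each first-round message has sensitivity at most $2$. The first round therefore costs $Kn_u\cdot2/s_u^2=\Phi(u)/2$.

On every execution, $\|z_K\|_2\le\sum_jR_j\le2B$. Since $0$ is an integer point, $\|\hat z\|_2\le2\|z_K\|_2\le4B$. The shifted data are thus integer vectors in $\mathcal X_{5B}$, and the second round costs $\Phi(u)/2$.

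**Concentration.** Let $f(x)=xe^{-\|x\|_2^2/2}$. Gaussian integration by parts gives $\mathbb E[\xi\sin\langle\xi,x\rangle]=f(x)$.

The point $z_j$ is independent of the messages of scale $j$, and we condition on it. Put $x_u=(\mathbf I(u)-z_j)/(2R_j)$. A message of $u$ is mapped to $\xi(\sin\langle\xi,x_u\rangle+s_u\zeta)$, where $\zeta$ is a standard normal independent of $\xi$. Hence

$$
\mathbb E\widehat F_j=F_j:=\sum_u\frac{\Phi(u)}{\Phi_{\rm tot}}f(x_u).
$$

We use Bernstein's inequality [23, Theorem 2.8.1]. It states that independent centered variables with sub-exponential norms $\kappa_i$ have a sum exceeding $\epsilon$ in absolute value with probability at most $2\exp(-c\min\{\epsilon^2/\sum_i\kappa_i^2,\ \epsilon/\max_i\kappa_i\})$.

Project onto a unit vector. Since $s_u\ge1$, each weighted and centered term has sub-exponential norm $O(\Phi(u)s_u/(n_u\Phi_{\rm tot}))$. The squares of these norms sum to $O(K/\Phi_{\rm tot})$, and the largest norm is $O(\sqrt K/\Phi_{\rm tot})$. A union bound over a $1/2$-net of size $5^d$ and over all $j$ gives

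$$
\Pr\big[\exists j:\|\widehat F_j-F_j\|_2>1/60\big]\le2K\,5^d\,e^{-c\,\Phi_{\rm tot}/K}\le\beta/2.
$$

Assume from now on that this event does not occur.

**Contraction.** Fix an integer point $z$ with $\|z\|_2\le B$, and write $\varrho=\varrho(z)$. Suppose that $\|z_j-z\|_2\le R_j$ and $R_j\ge10\varrho$.

A user within distance $\varrho$ of $z$ has $\|x_u\|_2\le0.55$. Since $\|f(x)-x\|_2\le\|x\|_2^3/2$, this user satisfies

$$
\|2R_jf(x_u)-(z-z_j)\|_2\le\varrho+0.55^3R_j\le0.27R_j.
$$

For any other user, the left side is at most $(2e^{-1/2}+1)R_j\le2.22R_j$. Therefore

$$
\|z_j+2R_j\widehat F_j-z\|_2\le(0.9\cdot0.27+0.1\cdot2.22+1/30)R_j\le R_j/2.
$$

Projecting onto a ball that contains $z$ does not increase the distance to $z$. So $\|z_{j+1}-z\|_2\le R_{j+1}$.

By induction from $j=0$, either $\|z_K-z\|_2\le R_K\le1/4$, or we reach an index $j$ with $\|z_j-z\|_2\le R_j<10\varrho$. In the first case $\hat z=z$. In the second case the remaining steps have total length at most $2R_j$, so $\|z_K-z\|_2\le30\varrho$, and rounding at most doubles this distance. In both cases $\|\hat z-z\|_2\le60\varrho$.

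**Conclusion.** We have $\|\mathbf I(u)-\hat z\|_2\le60(\|\mathbf I(u)-z\|_2+\varrho(z))$ for all $u$. Passing to $\Phi/2$, $5B$ and $\beta/2$ at most doubles the number of tiers, and changes $t$, $A(D)$ and $\|\tau\|_\Phi$ by constant factors. Theorem 4.1(a) now gives the first bound. For the second, take $z$ to be any data point, so that $\|\mathbf I(u)-z\|_2+\varrho(z)\le2\omega$. □

### A.3 Tools for the Lower Bounds

Fix a $\Phi$-PLCDP protocol. Let $P_{\mathbf J}$ be the law of its transcript and output on $\mathbf J$, and let $P_0$ be this law on the all-zero instance. For a finitely supported distribution $Q$ on instances, let $P_Q=\mathbb E_{\mathbf J\sim Q}P_{\mathbf J}$ and

$$
M(Q)=\mathbb E\exp\Big(2\sum_{u\in\mathrm{supp}\,\mathbf J\,\cap\,\mathrm{supp}\,\mathbf J'}\Phi(u)\Big),
$$

where $\mathbf J,\mathbf J'$ are independent draws from $Q$.

**Lemma A.3.** *Every event $F$ satisfies $P_Q(F)^2\le M(Q)\,P_0(F)$.*

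*Proof.* Suppose step $i$ queries user $u_i$ at cost $\rho_i$. Given the history, let $\ell_i(\mathbf J)$ be the density of that message on input $\mathbf J(u_i)$ with respect to its law on input $0$. It exists because the Rényi divergence is finite. Then $L_{\mathbf J}=dP_{\mathbf J}/dP_0=\prod_i\ell_i(\mathbf J)$.

Fix $\mathbf J,\mathbf J'$, and let $W$ be the intersection of their supports. Consider the conditional expectation of $\ell_i(\mathbf J)\ell_i(\mathbf J')$ under $P_0$. If $u_i\notin W$, one factor is identically $1$ and the expectation is $1$. Otherwise it is at most $e^{2\rho_i}$, by Cauchy–Schwarz and the privacy bound at Rényi order $2$.

Thus the partial products of $\ell_i(\mathbf J)\ell_i(\mathbf J')e^{-2\rho_i\mathbb 1(u_i\in W)}$ form a non-negative supermartingale. The budget constraint gives

$$
\mathbb E_0[L_{\mathbf J}L_{\mathbf J'}]\le\exp\Big(2\sum_{u\in W}\Phi(u)\Big).
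$$

Averaging over $\mathbf J,\mathbf J'$ yields $\mathbb E_0(dP_Q/dP_0)^2\le M(Q)$. Cauchy–Schwarz finishes the proof. □

**Lemma A.4.** *There is a non-empty set $\Theta$ of at least $2^d/4$ non-negative unit vectors such that $\|x\theta-x'\theta'\|_2\ge\min(x,x')/4$ for all distinct $\theta,\theta'\in\Theta$ and all $x,x'\ge0$.*

*Proof.* For $d=1$ take $\Theta=\{1\}$. Otherwise take a maximal $1/4$-separated set of non-negative unit vectors. The balls of radius $1/4$ around its coordinate reflections cover the sphere, so their projections cover the unit ball of $\mathbb R^{d-1}$. Comparing volumes gives $2^d|\Theta|\ge4^{d-1}$. Finally, $\|x\theta-x'\theta'\|_2^2=(x-x')^2+xx'\|\theta-\theta'\|_2^2$. □

**The budget condition in Section 5.** There are $H\ge(B/\sqrt d)^d$ non-negative integer points of norm at most $B$. Suppose a protocol is exact, with probability at least $1/2$, whenever all users hold the same such point. One of these $H$ answers has probability at most $1/H$ under $P_0$. Lemma A.3, applied to the corresponding point mass, gives $1/4\le e^{2\Phi_{\rm tot}}/H$, as claimed.

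### A.4 Proof of Theorem 6.1

**Upper bound.** Let $\tau$ attain $\mathcal E_{D_0}(\mathbf I)$. Each user truncates at $\tau(u)$ and adds Gaussian noise of variance $2\tau(u)^2/\Phi(u)$ to each coordinate. The analyzer sums the reports. For $\mathbf J\preceq\mathbf I$, monotonicity gives

$$
(\|\mathbf J(u)\|_2-\tau(u))^+\le\big(\|\mathbf I(\pi(u))\|_2-\tau(\pi(u))\big)^+.
$$

Since $\pi$ is injective, the bias is at most $\sum_v(\|\mathbf I(v)\|_2-\tau(v))^+$. By Gaussian concentration, the noise has norm at most $\sqrt2\,\|\tau\|_\Phi(\sqrt d+\sqrt{2\ln(1/\beta)})$ with probability at least $1-\beta$.

**Lower bound.** Put $r(u)=\|\mathbf I(u)\|_2$, and assume $r\not\equiv0$. Let $D'=D_0/28\ge1$. We construct a hard distribution from the optimality conditions of the truncation problem.

*Step 1: optimality conditions.* For $\gamma>0$, let $\tau=\tau_\gamma$ minimize

$$
\sum_u(r(u)-\tau(u))^++\frac\gamma2\|\tau\|_\Phi^2
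$$

over $\mathbb R^{\mathcal U}$, subject to $\tau(u)\ge\tau(v)$ whenever $\Phi(u)\ge\Phi(v)$. The minimizer is unique. It takes values in $[0,\max r]$, since clamping to this interval preserves feasibility and does not increase the objective. By uniqueness and compactness, it is continuous in $\gamma$.

Let $p_u=\gamma\tau(u)/\Phi(u)$. The constraints are linear, so the KKT conditions hold. They provide:

- numbers $\lambda_u\in[0,1]$, with $\lambda_u=1$ if $r(u)>\tau(u)$ and $\lambda_u=0$ if $r(u)<\tau(u)$;
- multipliers $f_{uv}\ge0$, which vanish unless $\Phi(u)\ge\Phi(v)$ and $\tau(u)=\tau(v)$.

Stationarity says that, for every $g:\mathcal U\to\mathbb R$,

$$
\sum_u(p_u-\lambda_u)g(u)=\sum_{u,v}f_{uv}\,(g(u)-g(v)).\tag{5}
$$

Taking $g=1$, $g=\tau$ and $g=\mathbb 1(\Phi\ge\rho)$ gives

$$
\sum_up_u=\sum_u\lambda_u,\qquad
\sum_u\lambda_u\tau(u)=\gamma\|\tau\|_\Phi^2,\qquad
\sum_{\Phi(u)\ge\rho}p_u\ge\sum_{\Phi(u)\ge\rho}\lambda_u\ \ \text{for all }\rho.\tag{6}
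$$

We claim that $p_u\le1$ for all $u$. Fix a level set of $\tau$, and let $\rho$ be the smallest privacy parameter in it. All users with $\Phi=\rho$ lie in this level set. For $g=\mathbb 1(\Phi=\rho)$, the right side of (5) is at most $0$. So the average of $p$ over these users is at most $1$. Now $p$ is constant on these users, and is no larger on the rest of the level set. This proves the claim. Since $\Phi\le1$, it follows that $\tau\le1/\gamma$.

*Step 2: choice of $\gamma$.* Let $\Lambda=\sum_v\lambda_vr(v)$. We choose $\gamma$ so that

$$
\sum_up_u^2\Phi(u)=\gamma^2\|\tau\|_\Phi^2\le D',\qquad
\Lambda\ge\mathcal E_{D'}(\mathbf I),\qquad
r(v)\le\Lambda\ \text{ whenever }\lambda_v>0.\tag{7}
$$

If the first inequality holds at $\gamma=2$, use that value. Then $\tau\le1/2$, while every non-zero $r(v)$ is at least $1$. Hence $\Lambda=\sum_vr(v)$, and (7) follows.

Otherwise, since $\gamma\|\tau_\gamma\|_\Phi\to0$ as $\gamma\to0$, some $\gamma<2$ satisfies $\gamma\|\tau\|_\Phi=\sqrt{D'}$. By (6),

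$$
\Lambda=\sum_v(r(v)-\tau(v))^++\sqrt{D'}\,\|\tau\|_\Phi\ge\max\{\mathcal E_{D'}(\mathbf I),\ D'/\gamma\}.
$$

If $\lambda_v=1$, then clearly $r(v)\le\Lambda$. If $0<\lambda_v<1$, then $r(v)=\tau(v)\le1/\gamma\le\Lambda$. So (7) holds in this case too.

*Step 3: a distribution on the down-neighborhood.* Order the users by non-increasing $\Phi$. In this order, cut $[0,\sum_up_u)$ into consecutive half-open intervals of lengths $p_u$. Cut it a second time into intervals of lengths $\lambda_v$. For a point $y$, let $u(y)$ and $v(y)$ index the intervals containing it in the two partitions. By (6), $\Phi(u(y))\ge\Phi(v(y))$. Also $\int r(v(y))\,dy=\Lambda$.

Among the windows $[i,i+1)$, either those with even $i$ or those with odd $i$ carry at least half of this integral. Keep that family. All intervals have length at most $1$, so none meets two kept windows.

For $\theta\in\Theta$, define $Q_\theta$ as follows. Independently in each kept window, draw a uniform point $y$. If $y<\sum_up_u$, set $\mathbf J(u(y))=r(v(y))\,\theta$. All other users hold $0$. No user or record is selected twice, so $\mathbf J\preceq\mathbf I$.

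For $\rho\le1$ we have $e^{2\rho}-1\le7\rho$. Two independent draws both select user $u$ with probability at most $p_u^2$. By independence of the windows and (7),

$$
M(Q_\theta)\le\exp\Big(7\sum_up_u^2\Phi(u)\Big)\le e^{D_0/4}.
$$

Moreover, $\mathrm{Sum}(\mathbf J)=X\theta$, where $X$ is a sum of independent variables in $[0,\Lambda]$ and $\mathbb EX\ge\Lambda/2$. Thus $\mathbb EX^2\le(\mathbb EX)^2+\Lambda\,\mathbb EX\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\Pr[X\ge\Lambda/4]\ge1/12$.

*Step 4: contradiction.* Suppose a protocol has error at most $\Lambda/40$, with probability at least $1-\beta$, on the zero instance and on every instance constructed above. Let $F_\theta$ be the event that its output is within $\Lambda/40$ of $\{x\theta:x\ge\Lambda/4\}$. Then $P_{Q_\theta}(F_\theta)\ge1/24$.

By Lemma A.4, these events are disjoint. Each is a failure on the zero instance, so $P_0(F_\theta)\le\beta/|\Theta|$ for some $\theta$. Lemma A.3 gives

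$$
e^{D_0/2}/4\le|\Theta|/\beta\le576\,e^{D_0/4},
$$

which is false for $D_0\ge100$. Hence

$$
\mathrm{Opt}(\mathbf I)\ge\frac\Lambda{40}\ge\frac{\mathcal E_{D_0}(\mathbf I)}{40\sqrt{28}}.\qquad\square
$$

### A.5 Proof of Theorem 6.2

The idea is to place data in a few of many cells that have the same noise level. A protocol that knows these cells has small error, but no private protocol can reliably distinguish such data from zero.

**The specification.** Let $n_0=\lfloor n/4^{h+1}\rfloor\ge D$. Form classes $i=1,\dots,h$ with strictly decreasing privacy parameters in $[1/2,1]$. Class $i$ has $n_i=n_04^i$ designated users. All remaining users join class $h$ and always hold $0$. For every $i$, the first $i$ classes contain at most $8n_04^i$ users.

Let $t'=\lfloor\log B\rfloor+1\ge t/2$. Consider the pairs $(i,j)$ with $1\le i\le h$ and $0\le j<t'$. Put $m'=\lceil\min(h,t')/2\rceil$, so that $m/4\le m'\le m$. At least $\max(h,t')$ consecutive diagonals $i+j=\ell$ contain $m'$ or more pairs. Let $\mathcal L$ consist of every second one of them. Then $|\mathcal L|\ge\sqrt{ht}/4$, and so

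$$
|\mathcal L||\Theta|/\beta\ge e^{D/2}/16.\tag{8}
$$

**The distributions.** Define

$$
(w,q,\alpha^2)=\begin{cases}\big(m',\ \sqrt{D/(8m')},\ 1/7\big)&\text{if }m'\ge D,\\[2pt] \big(1,\ 1,\ D/28\big)&\text{if }m'<D.\end{cases}
$$

In the first case $A(D)\le2\sqrt{mD}$, and in the second $A(D)\le3D$. In both cases,

$$
\alpha^2qw\ge A(D)/84.\tag{9}
$$

For $\ell\in\mathcal L$ and $\theta\in\Theta$, define $Q_{\ell,\theta}$ as follows. Fix $w$ pairs on diagonal $\ell$, and activate each independently with probability $q$. If $(i,j)$ is active, each designated user of class $i$ independently holds $2^j\theta$ with probability $\alpha/\sqrt{n_i}\le1$. All other data are $0$.

The pairs involve distinct classes, and $(1+7\alpha^2/n_i)^{n_i}\le e^{7\alpha^2}$. Therefore, in both cases,

$$
M(Q_{\ell,\theta})\le\big(1+q^2(e^{7\alpha^2}-1)\big)^w\le e^{D/4}.\tag{10}
$$

**Typical instances.** We have $\mathrm{Sum}(\mathbf J)=X\theta$, where

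$$
\mathbb EX=\mu_\ell:=qw\alpha\sqrt{n_0}\,2^\ell,\qquad
\frac{\mathrm{Var}\,X}{\mu_\ell^2}\le\frac{1-q+1/(\alpha\sqrt{n_1})}{qw}\le\frac1{16}.
$$

The last inequality uses $D\ge100$. In the first case $qw\ge32$ and $\alpha\sqrt{n_1}\ge1$, and in the second $\alpha\sqrt{n_1}\ge16$.

Call a draw *typical* if $|X-\mu_\ell|\le\mu_\ell/2$ and at most $4qw$ pairs are active. By the Chebyshev and Markov inequalities, a draw is typical with probability at least $1/2$.

For a typical draw, give class $i$ the threshold

$$
\max\{2^{\ell-i'}:i'\ge i,\ (i',\ell-i')\text{ is active}\},
$$

or $0$ if there is no such pair. This $\tau$ is monotone and has zero bias. An active pair in class $i'$ contributes at most $4^{\ell-i'}\cdot2\cdot8n_04^{i'}=16n_04^\ell$ to $\|\tau\|_\Phi^2$. So $\|\tau\|_\Phi^2\le64\,qw\,n_04^\ell$, and (9) gives $\sqrt{A(D)}\,\|\tau\|_\Phi\le74\mu_\ell$. By the upper bound in Theorem 6.1, there is a universal constant $C_1$ such that

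$$
\mathrm{Opt}(\mathbf J)\le C_1\sqrt{D_0/A(D)}\;\mu_\ell.
$$

**Contradiction.** Suppose a protocol has optimality ratio at most $\sqrt{A(D)/D_0}/(32C_1)$. Let $F_{\ell,\theta}$ be the event that its output is within $\mu_\ell/32$ of $\{x\theta:\mu_\ell/2\le x\le3\mu_\ell/2\}$. Then $P_{Q_{\ell,\theta}}(F_{\ell,\theta})\ge1/4$.

These events are pairwise disjoint. For a fixed $\ell$, this follows from Lemma A.4. For different $\ell$, the values $\mu_\ell$ differ by a factor of at least $4$, so the norms of the outputs lie in disjoint ranges.

Each event is a failure on the zero instance, where $\mathrm{Opt}=0$. So one of them has probability at most $\beta/(|\mathcal L||\Theta|)$ under $P_0$. Lemma A.3, together with (8) and (10), gives

$$
e^{D/2}/16\le16\,e^{D/4},
$$

which is false for $D\ge100$. □
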